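\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal kernels for the Monge problem\\ with a maximum mean discrepancy penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the penalty method of Saito and Nakano for the Monge problem with $L^2$ cost can converge when its kernel is chosen in the best possible way for each penalty weight $\lambda$. Consider marginals in the unit ball of $\R^d$, with source density at most a fixed large constant. For $d\ge4$ and continuous kernels bounded by one, we prove that the smallest worst-case $L^2$ error of the transport map has order $\lambda^{-1/(4(d-2))}$. If the target density obeys the same bound, the order is $\lambda^{-1/(2(d-1))}$. The lower bounds need no smoothness or invariance of the kernel, and finite mixtures of Gaussian kernels attain them. More generally, we find the sharp rates for the map and for the optimal value over kernels with $\alpha$-H\"older feature maps, whenever $d\ge2$ and $d+2\alpha>3$.
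\end{abstract}

\section{INTRODUCTION}\label{sec:1}

The purpose of this paper is to find the limit of what Hilbert space embeddings can achieve as penalties in Monge's problem. Given probability measures $\mu,\nu$ on $\R^d$, that problem asks for a minimizer $T^*$ of
\[
 M(T):=\int|x-T(x)|^2\,d\mu(x)
\]
subject to $\mu\circ T^{-1}=\nu$. Saito and Nakano \cite{SN} drop the constraint and minimize
\[
 M_\lambda(T):=M(T)+\lambda\,\gamma_K^2(\mu\circ T^{-1},\nu)
\]
over all Borel maps, where $\gamma_K$ is the maximum mean discrepancy (MMD) of a kernel $K$. They assume that $\mu$ has a density, that second moments are finite, and that $\gamma_K$ metrizes weak convergence. They then show that, along approximate minimizers, the penalty term tends to zero and $M_\lambda$ tends to $M(T^*)$ as $\lambda\to\infty$. Their theorem gives no rate, and so it does not indicate which kernel to use.

We first recall some background. Existence and uniqueness of $T^*$ are due to Brenier \cite{Br}, and the theory of the embeddings is developed in \cite{Sr}. Transport problems with MMD penalties, and their duals, are studied in \cite{Ma} and \cite{Ca}. The earlier lower bound closest to ours is that of Vayer and Gribonval \cite{VG}. Using empirical measures, they show that an inequality $W_p\le C\gamma_K^a$ on a ball forces $a\le2/d$ for every bounded kernel, where $W_p$ is the Wasserstein distance. This compares two metrics. It does not determine the error of the penalized maps.

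Recently, the stability of $T^*$ in Wasserstein distances has become much better understood. Improving on \cite{DM}, M\'erigot \cite{Me} obtained the exponent $1/4$ in $W_1$ for bounded, compactly supported source densities. His estimate of the map error by the duality gap is extended in \cite{Ru} and \cite{WW}, and we use a version of it. Examples of instability are given in \cite{Gi}, \cite{Le}, \cite{OA} and \cite{WW}. We know of no earlier result that identifies the best rate in $\lambda$ over all kernels.

We determine this rate for marginals in the unit ball and sources with bounded density. Multiplying $K$ by a constant has the same effect as changing $\lambda$, so a normalization is needed. We require the feature map of $K$ to be $\alpha$-H\"older with constant one. The case $\alpha=0$ corresponds to bounded kernels, and $\alpha=1$ to kernels with $\gamma_K\le W_1$. For $d\ge2$ and $\kappa:=d+2\alpha>3$, the best worst-case orders are as follows.
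\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}\hline
Target & $M(T^*)-\inf M_\lambda$ & $L^2(\mu)$ error of the map\\ \hline
arbitrary & $\lambda^{-1/(\kappa-2)}$ & $\lambda^{-1/(4(\kappa-2))}$\\
bounded density & $\lambda^{-2/(\kappa-1)}$ & $\lambda^{-1/(2(\kappa-1))}$\\ \hline
\end{tabular}
\end{center}
For instance, when $d\ge4$, every kernel bounded by one needs a weight of order at least $\eta^{-4(d-2)}$ to guarantee accuracy $\eta$ for all targets. The lower bounds in the second row also hold for the uniform source on the ball, if arbitrary targets are allowed.

The main work is in the lower bounds. We construct two targets whose optimal maps are far apart, but whose difference lies in thin layers and has vanishing moments across them. For any given kernel, such a layer has small MMD in most positions.

Section \ref{sec:2} introduces the kernels, states the theorems, and proves them from one proposition on pairs of targets. Section \ref{sec:3} constructs those pairs.

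\section{PENALTY METHOD}\label{sec:2}

\subsection{Classes of embeddings and of marginals}

By a kernel we mean a continuous, symmetric, positive semidefinite function $K$ on $\R^d\times\R^d$. Let $\Phi(x)=K(\cdot,x)$ be its feature map into the reproducing kernel Hilbert space $\mathcal H$. For $0\le\alpha\le1$, let $\Kc_\alpha$ consist of the kernels with
\[
 \|\Phi(x)-\Phi(y)\|_{\mathcal H}\le|x-y|^\alpha\qquad(x\ne y).
\]
Every kernel bounded by $1/4$ lies in $\Kc_0$. If $K\in\Kc_\alpha$, $b\in\R^d$ and $0<r\le1$, then $K(b+r\,\cdot,b+r\,\cdot)\in\Kc_\alpha$. For probability measures with finite first moments,
\[
 \gamma_K(\nu,\nu')=\Big\|\int\Phi\,d(\nu-\nu')\Big\|_{\mathcal H}.
\]

Throughout, $d\ge2$, $B$ is the closed unit ball, and $D\ge D_0(d)$ is fixed, where $D_0(d)$ is a sufficiently large constant. Let $\Ac_1$ be the set of pairs $(\mu,\nu)$ of probability measures on $B$ such that $\mu$ has a density at most $D$. Let $\Ac_2\subset\Ac_1$ consist of the pairs for which $\nu$ also has a density at most $D$. For $k\in\{1,2\}$ and $\kappa=d+2\alpha\ge3$, put
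\[
 \theta_k:=\frac{k}{\kappa-3+k}.
\]

Write $M_\lambda^*=\inf_TM_\lambda(T)$, the infimum being over $T\in L^2(\mu)$, and call $T$ an \emph{$\eps$-minimizer} if $M_\lambda(T)\le M_\lambda^*+\eps$. Note that $M_\lambda^*\le M_\lambda(T^*)=M(T^*)$. Norms of maps are taken in $L^2(\mu)$. Positive constants $c,C$ depend only on $d,\alpha,D$ and may change from line to line.

We use Brenier's theorem in the following form; see Theorems 2.9 and 2.12 in \cite{Vi}. Suppose that $\mu$ has a density and that both second moments are finite. Then $T^*$ is the unique gradient $\nabla u$ of a convex function that pushes $\mu$ to $\nu$. One can take $u\in L^1(\mu)$ with Legendre transform $u^*\in L^1(\nu)$. If $\nu$ is supported in the ball of radius $A$ about the origin, $u$ can be taken $A$-Lipschitz on $\R^d$.

\subsection{Proposed kernels}

For weights $w_j\ge0$ with sum one, set
\begin{equation}\label{eq:mix}
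 K(x,y)=\frac12\sum_{j\ge0}w_j4^{-\alpha j}\exp(-4^j|x-y|^2).
\end{equation}
This kernel is bounded by $1/2$, and it belongs to $\Kc_\alpha$ because $1-e^{-t}\le t^\alpha$. Sums of Gaussian kernels are common in MMD training \cite{Li}; what matters here is the choice of weights. Given $\lambda\ge1$ and $k$, let $J\ge0$ be the least integer with $2^J\ge\lambda^{1/(\kappa-3+k)}$. We consider three kernels.
\begin{itemize}
\item[(K1)] The finite mixture \eqref{eq:mix} with $w_j$ proportional to $2^{j(\kappa-3)/2}$ for $j\le J$, and $w_j=0$ for $j>J$.
\item[(K2)] The mixture \eqref{eq:mix} with $w_j=1/((j+1)(j+2))$.
\item[(K3)] For $0<\alpha<1$, the Mat\'ern kernel $c\int e^{i\xi\cdot(x-y)}(1+|\xi|^2)^{-\kappa/2}d\xi$.
\end{itemize}
The last kernel is in $\Kc_\alpha$ for small $c$, since $\int(1-\cos\xi\cdot x)|\xi|^{-\kappa}d\xi=C|x|^{2\alpha}$. Neither (K2) nor (K3) depends on $\lambda$ or $k$.

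\subsection{Theoretical results}

\begin{Theorem}\label{thm:lower}
Let $\kappa\ge3$ and $k\in\{1,2\}$. There is $c>0$ with the following property. For every $K\in\Kc_\alpha$ and $\lambda\ge1$, there is $(\mu,\nu)\in\Ac_k$ such that
\[
 M(T^*)-M_\lambda^*\ge c\lambda^{-\theta_k},\qquad \|T-T^*\|\ge c\lambda^{-\theta_k/4}
\]
for every $c\lambda^{-\theta_k}$-minimizer $T$. With the exponent $\theta_2$, the same conclusion holds for some pair in $\Ac_1$ whose source is uniform on $B$.
\end{Theorem}

\begin{Theorem}\label{thm:upper}
Let $\kappa>3$, $k\in\{1,2\}$ and $\lambda\ge1$, and let $K$ be (K1) or (K3). For every $(\mu,\nu)\in\Ac_k$, every $\eps\le1$ and every $\eps$-minimizer $T$,
\begin{gather*}
 M(T^*)-M_\lambda^*\le C\lambda^{-\theta_k},\qquad
 \lambda\gamma_K^2(\mu\circ T^{-1},\nu)\le C(\lambda^{-\theta_k}+\eps),\\
 \|T-T^*\|\le C(\lambda^{-\theta_k}+\eps)^{1/4}.
\end{gather*}
With $\lambda^{-\theta_k}\log^2(e\lambda)$ in place of $\lambda^{-\theta_k}$, these bounds also hold for (K2) when $\kappa>3$, and for (K1) when $\kappa=3$.
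\end{Theorem}

The pair in Theorem \ref{thm:lower} depends on $\lambda$, whereas the theorem of \cite{SN} concerns a fixed pair. Fixing the pair does not allow a better rate.

\begin{Theorem}\label{thm:fixed}
Let $\kappa\ge3$ and $k\in\{1,2\}$. Take any $K_n\in\Kc_\alpha$, any $\lambda_n\to\infty$, and any positive $\eps_n=o(\lambda_n^{-\theta_k})$. Then there is one pair $(\mu,\nu)\in\Ac_k$ such that, for infinitely many $n$, the problem with kernel $K_n$ and weight $\lambda_n$ satisfies
\[
 M(T^*)-M^*_{\lambda_n}>\eps_n,\qquad \|T-T^*\|>\eps_n^{1/4}\quad\text{for every $\eps_n$-minimizer $T$.}
\]
\end{Theorem}

Both lower bounds rest on the following proposition, proved in Section \ref{sec:3}.

\begin{Proposition}\label{prop:hard}
There is $\delta_0=\delta_0(d)>0$ such that, for $K\in\Kc_\alpha$, $k\in\{1,2\}$ and $0<\delta\le\delta_0$, there are $(\mu,\nu_+),(\mu,\nu_-)\in\Ac_k$ whose optimal maps $T_\pm$ satisfy
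\[
 \|T_+-T_-\|^2\ge c\delta^{k/2},\qquad \gamma_K^2(\nu_+,\nu_-)\le C\delta^{\kappa-3+2k}.
\]
The estimates for $k=2$ also hold for two pairs in $\Ac_1$ with $\mu$ uniform on $B$.
\end{Proposition}

We need two lemmas. The first is a truncated form of M\'erigot's estimate, Theorem 3.4 in \cite{Me}; see also \cite{Ru} and \cite{WW}. We include a short proof.

\begin{Lemma}\label{lem:gap}
Let $\mu$ be a probability measure on $B$ with density at most $D$. Let $u,v:\R^d\to(-\infty,\infty]$ be Borel functions with $\Gamma(x,y):=u(x)+v(y)-x\cdot y\ge0$, and put $G(T)=\int\Gamma(x,T(x))\,d\mu$. For all Borel maps $S,T$,
\[
 \int_{\{|S|\le4,\ |T|\le4\}}|S-T|^2\,d\mu\le C\big(G(S)+G(T)\big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
Call the domain of integration $\Omega$. We may assume that $\mu(\Omega)>0$ and that the right side is finite. Then $w(x)=\sup_{|y|\le4}(x\cdot y-v(y))$ is finite, convex and $4$-Lipschitz, and $w\le u$. For $|y|\le4$,
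\[
 w(x+z)\ge w(x)+z\cdot y-\Gamma(x,y).
\]
Add the cases $(y,z)=(S(x),\pm re_i)$ and $(T(x),\mp re_i)$, where $r>0$. On $\Omega$ this gives
\[
 r|S_i-T_i|\le w(x+re_i)+w(x-re_i)-2w(x)+\Gamma(x,S(x))+\Gamma(x,T(x)).
\]
The second difference of $w$ is nonnegative, and its integral along any line parallel to $e_i$ is at most $8r^2$. Hence $\int_\Omega|S-T|\,d\mu\le Cr+C(G(S)+G(T))/r$. Optimize in $r$ and use $|S-T|\le8$.
\end{proof}

The second lemma shows that the method cannot be accurate for both targets in Proposition \ref{prop:hard}. It plays the role of Le Cam's two-point argument in statistics.

\begin{Lemma}\label{lem:two}
Let $K\in\Kc_\alpha$, and let $(\mu,\nu_\pm)\in\Ac_1$ have optimal maps $T_\pm$. If $S_\pm$ are $\eps$-minimizers for the targets $\nu_\pm$, then
\[
 \|T_+-T_-\|^2\le C\Big(\|S_+-T_+\|^2+\|S_--T_-\|^2+\big(\eps+\lambda\gamma_K^2(\nu_+,\nu_-)\big)^{1/2}\Big).
\]
\end{Lemma}

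\begin{proof}
Put $\rho_\pm=\mu\circ S_\pm^{-1}$ and $\rho=(\rho_++\rho_-)/2$. Let $U=\nabla u$ be the optimal map from $\mu$ to $\rho$. With $a_\pm=\int\Phi\,d(\rho_\pm-\nu_\pm)$ and $b=\int\Phi\,d(\nu_+-\nu_-)$,
\[
 \sum_\pm\gamma_K^2(\rho,\nu_\pm)=\tfrac12\|a_++a_-\|_{\mathcal H}^2+\tfrac12\|b\|_{\mathcal H}^2
 \le\sum_\pm\gamma_K^2(\rho_\pm,\nu_\pm)+\tfrac12\gamma_K^2(\nu_+,\nu_-).
\]
Using $U$ as a competitor in both penalized problems therefore yields
\[
 M(S_+)+M(S_-)-2M(U)\le2\eps+\tfrac\lambda2\gamma_K^2(\nu_+,\nu_-).
\]
Define $\Gamma$ and $G$ from $u$ and $v=u^*$, so that $G(U)=0$. Since
\begin{equation}\label{eq:id}
 |x-y|^2=(|x|^2-2u(x))+(|y|^2-2v(y))+2\Gamma(x,y)
\end{equation}
and $\rho_++\rho_-=2\rho$, the left side of the preceding inequality equals $2G(S_+)+2G(S_-)$. On $\{|S_+|\le4,\,|S_-|\le4\}$, apply Lemma \ref{lem:gap} and the triangle inequality. Off this set, $|T_+-T_-|\le2\le\max_\pm|S_\pm-T_\pm|$.
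\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition \ref{prop:hard} with $\delta=a\lambda^{-1/(\kappa-3+k)}$, where $0<a\le\min(1,\delta_0)$, and put $\eps=a\delta^k$. As $\kappa-3+k\ge1$, we have $\lambda\gamma_K^2(\nu_+,\nu_-)\le Ca\delta^k$. Fix $a$ small enough. By Lemma \ref{lem:two}, any two $\eps$-minimizers $S_\pm$ then satisfy
\[
 \|S_+-T_+\|^2+\|S_--T_-\|^2\ge c\delta^{k/2}.
\]
For at least one sign, therefore, all $\eps$-minimizers have squared error at least $c\delta^{k/2}/2$. For that sign $T^*$ is not an $\eps$-minimizer, so $M(T^*)-M_\lambda^*>\eps$. Since $\delta^k=a^k\lambda^{-\theta_k}$, the first assertion follows. The last sentence of the proposition gives the second in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Step (i). We choose a dual function with compact support. Let $T^*=\nabla u$ with $u$ convex and Lipschitz, and put $\psi(y)=\sup_{x\in B}(x\cdot y-u(x))$. This function is convex and $1$-Lipschitz. Add a constant to $u$ so that $\psi(0)=0$; then $u\ge0$ on $B$. Redefine $u=\infty$ off $B$.

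Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|y|\le3$ and to $0$ for $|y|\ge4$. Set
\[
 h=\chi\cdot(2\psi-|y|^2),\qquad v=\tfrac12(|y|^2+h)=\chi\psi+\tfrac12(1-\chi)|y|^2.
\]
Then $v\ge\psi$, with equality on $B$. In the notation of Lemma \ref{lem:gap}, we have $\Gamma\ge0$, $G(T^*)=0$, and $\Gamma(x,y)\ge|y|^2/4$ for $|y|\ge4$. Let $T\in L^2(\mu)$ and $\sigma=\mu\circ T^{-1}-\nu$. The lemma and \eqref{eq:id} give
\begin{equation}\label{eq:basic}
 \|T-T^*\|^2\le C\big(G(T)^{1/2}+G(T)\big),\qquad M(T)-M(T^*)=2G(T)-\int h\,d\sigma.
\end{equation}

Step (ii). We smooth $h$. It is $C$-Lipschitz, and convexity of $\psi$ gives $\Delta h\ge-C$ as distributions. The measure $\Delta h$ has total mass zero and is supported in $\{|y|\le4\}$, so its total variation is at most $C$. Put $h_r=e^{r^2\Delta}h$. From $h_r-h=\int_0^{r^2}e^{t\Delta}\Delta h\,dt$ and the Lipschitz bound,
\[
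 h_r-h\ge-Cr^2,\qquad\|h_r-h\|_{L^1}\le Cr^2,\qquad\|h_r-h\|_{L^\infty}\le Cr.
\]
Let $\delta=2^{-J}$. Integrate the first estimate against $\mu\circ T^{-1}$. Against $\nu$, use the third estimate if $k=1$ and the second if $k=2$. We obtain
\begin{equation}\label{eq:bias}
 \int(h-h_\delta)\,d\sigma\le C\delta^k.
\end{equation}
Also $\|h_r-h\|_{L^2}^2\le Cr^3$, so Plancherel's theorem gives $\int_{|\xi|\ge1/r}|\hat h|^2\le Cr^3$. Thus $\int_{E_j}|\hat h|^2\le C2^{-3j}$, where $E_0=B$ and $E_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$.

Step (iii). Each of our kernels has the form $\int e^{i\xi\cdot(x-y)}p(\xi)\,d\xi$ with $p>0$. Writing $\gamma=\gamma_K(\mu\circ T^{-1},\nu)$, we have $\gamma^2=\int|\hat\sigma|^2p\,d\xi$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
 \Big|\int h_\delta\,d\sigma\Big|\le C\gamma\sqrt N,\qquad
 N:=\sum_{j\ge0}2^{-3j}\sup_{\xi\in E_j}\frac{e^{-2\delta^2|\xi|^2}}{p(\xi)}.
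\]
Together with \eqref{eq:basic} and \eqref{eq:bias}, this yields
\begin{equation}\label{eq:master}
 M_\lambda(T)-M(T^*)\ge2G(T)+\tfrac\lambda2\gamma^2-C(\delta^k+N/\lambda).
\end{equation}

For the mixture \eqref{eq:mix}, $p(\xi)=c\sum_jw_j2^{-j\kappa}\exp(-|\xi|^2/4^{j+1})$. On $E_j$, retain only the term with index $\min(j,J)$. Then
\[
 N\le C\sum_{j=0}^J2^{j(\kappa-3)}/w_j.
\]
For (K1) the sum equals $(\sum_{j\le J}2^{j(\kappa-3)/2})^2$. It is at most $C\delta^{3-\kappa}$ if $\kappa>3$, and it equals $(J+1)^2$ if $\kappa=3$. If $\kappa>3$, we likewise have $N\le C(J+1)^2\delta^{3-\kappa}$ for (K2), and $N\le C\sum_j2^{j(\kappa-3)}e^{-\delta^24^j/2}\le C\delta^{3-\kappa}$ for (K3).

By the choice of $J$, both $\delta^k$ and $\delta^{3-\kappa}/\lambda$ are at most $C\lambda^{-\theta_k}$. Taking the infimum in \eqref{eq:master} proves the bound on the value. For an $\eps$-minimizer the left side of \eqref{eq:master} is at most $\eps$, which bounds $\lambda\gamma^2$ and $G(T)$. The first part of \eqref{eq:basic} finishes the proof.
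\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Step (i). We glue small copies of transport problems. Let $z_j=2^{-j}e_1$ and $0<r_j\le2^{-j}/100$ for $j\ge1$, with $r_1=1/200$. For each $j\ge2$, take a pair in $\Ac_k$, move both measures by $x\mapsto z_j+r_jx$, and give them mass $r_j^d$. Spread the remaining mass of both marginals uniformly over $z_1+r_1B$. The resulting pair lies in $\Ac_k$, provided $D_0\ge200^d/|B|$.

Its optimal map agrees on each ball with that of the copy. Indeed, let $U_j$ be a $1$-Lipschitz convex potential for the $j$th pair before rescaling, with $U_j(0)=0$. Set
\[
 u_j(x)=z_j\cdot x-\tfrac12|z_j|^2+r_j^2U_j\big((x-z_j)/r_j\big).
\]
This differs from $\frac12|x|^2-\frac12|x-z_j|^2$ by at most $r_j|x-z_j|$. For $x\in z_j+r_jB$ and $i\ne j$, we have $|x-z_i|\ge49\max(r_i,r_j)$, and hence $u_i(x)<u_j(x)$. The finite convex function $\sup_iu_i$ thus equals $u_j$ on the $j$th ball, as claimed.

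Step (ii). We choose the copies recursively. Given $r_j$, fix a large number $b_j$ depending only on $r_j$ and our constants, as specified below. For an index $n=n_j>n_{j-1}$, define $\delta$ by $\delta^k=b_j\eps_n$. Apply Proposition \ref{prop:hard} to $K_n(z_j+r_j\,\cdot,z_j+r_j\,\cdot)$. Since
\[
 \lambda_n\delta^{\kappa-3+2k}=b_j^{1+1/\theta_k}\,\eps_n\,\lambda_n\eps_n^{1/\theta_k}=o(\eps_n),
\]
we can take $n_j$ so large that $\delta\le\delta_0$ and the two targets have MMD at most $\frac12(\eps_n/\lambda_n)^{1/2}$. We require the later radii to satisfy $r_i^d\le2^{-i}(\eps_n/\lambda_n)^{1/2}$ for $i>j$. Each radius is subject to finitely many such conditions.

We now have one source, and one target for each sequence of signs. Suppose two sequences first differ at position $j$, and write $n=n_j$. Their targets satisfy $\lambda_n\gamma_{K_n}^2\le\eps_n$, because the $i$th copy contributes at most $r_i^d$ to the MMD. Their optimal maps are at squared distance at least $cr_j^{d+2}(b_j\eps_n)^{1/2}$. Take $b_j$ with $cr_j^{d+2}b_j^{1/2}>4C$, where $C$ is the constant of Lemma \ref{lem:two}. By that lemma, the two targets cannot both have an $\eps_n$-minimizer with error at most $\eps_n^{1/4}$.

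Step (iii). Consequently, whatever signs precede position $j$, one choice of the $j$th sign has the following property: for every continuation, all $\eps_{n_j}$-minimizers have error greater than $\eps_{n_j}^{1/4}$. Make this choice successively for $j=2,3,\dots$. For the resulting target, $T^*$ is not an $\eps_{n_j}$-minimizer, which also gives the bound on the value.
\end{proof}

\section{EXTREMAL EXAMPLES}\label{sec:3}

This section proves Proposition \ref{prop:hard}. We first build the examples in a ball of radius depending only on $d$, without reference to the kernel. The kernel enters only through their position.

\subsection{Thin layers in random position}

Fix a large constant $A=A(d)$ and let $0<\delta\le1$. Call a signed measure $\sigma=f(y')\,dy'\otimes\tau(dy_d)$ on $\R^{d-1}\times\R$ a \emph{$\delta$-layer} if the following conditions hold.
\begin{itemize}
\item The function $f$ is smooth and supported in $\{|y'|\le A\}$, and $|\partial^\beta f|\le A\delta^{-|\beta|/2}$ for $|\beta|\le d$.
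\item The measure $\tau$ has total variation at most $A$, is supported in a subinterval of $[-A,A]$ of length $A\delta$, and annihilates polynomials of degree at most $d$.
\end{itemize}
The next lemma is a form of the $L^2$ smoothing property of the Radon transform. Ridge functions in many directions are used in a related way to bound widths in \cite{SX}.

\begin{Lemma}\label{lem:avg}
Let $K\in\Kc_\alpha$ and let $\sigma$ be a $\delta$-layer. If $R\in O(d)$ and $b\in B$ are independent and uniformly distributed, then
\[
 \mathbb E\Big\|\int\Phi(b+Ry)\,d\sigma(y)\Big\|_{\mathcal H}^2\le C\delta^{\kappa-1}.
\]
\end{Lemma}

\begin{proof}
Since $\sigma$ has mass zero, we may replace $\Phi$ by $F=\chi\cdot(\Phi-\Phi(0))$, where $\chi$ is a fixed smooth cutoff equal to one for $|y|\le2A+1$. For $|z|\le\delta$ we have $\|F(\cdot+z)-F\|_{L^2}\le C\delta^\alpha$. Apply Plancherel's theorem for $\mathcal H$-valued functions and average over $|z|\le\delta$. This gives
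\[
 \int\|\hat F(\xi)\|^2\min(1,\delta|\xi|)^2\,d\xi\le C\delta^{2\alpha}.
\]
Extend the integral in $b$ to $\R^d$ and use Plancherel's theorem again. The expectation is then at most $C\int\|\hat F(\xi)\|^2a(|\xi|)\,d\xi$, where $a(\rho)$ is the mean of $|\hat\sigma|^2$ over the sphere of radius $\rho$. It remains to show that
\begin{equation}\label{eq:sphere}
 a(\rho)\le C\delta^{d-1}\min(1,\delta\rho)^2.
\end{equation}
With $t=(\rho^2-|\xi'|^2)^{1/2}$, we have
\[
 a(\rho)=c\rho^{1-d}\int_{|\xi'|<\rho}|\hat f(\xi')|^2\,|\hat\tau(t)|^2\,\frac\rho t\,d\xi'.
\]
Here $\|\hat f\|_{L^2}\le C$, and $|\hat\tau(t)|\le C\min(1,\delta t)^{d+1}$ by Taylor's formula. If $\delta\rho\le1$, it follows that $a(\rho)\le C\rho^{1-d}(\delta\rho)^{2d+2}=C\delta^{d-1}(\delta\rho)^{d+3}$.

If $\delta\rho>1$, the region $|\xi'|\le\rho/2$ contributes at most $C\rho^{1-d}\le C\delta^{d-1}$. On the rest of the sphere, integration by parts gives $|\hat f(\xi')|^2\le C(|\xi'|\sqrt\delta)^{-2d}\le C\delta^d$. This proves \eqref{eq:sphere}.
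\end{proof}

\subsection{From a slab to a slab}\label{sec:slab}

This example gives the case $k=2$. The optimal map sends a thin slab onto a perpendicular one. A thin central cell is also the mechanism we associate with the three-atom example of \cite{OA}. Here we must in addition keep the densities bounded and cancel moments.

Write $x=(s,z,t)\in\R\times\R^{d-2}\times\R$. Let $\delta\le1/4$ and $\Sigma=\{x\in B:|s|\le\delta\}$. We treat two sources at once:
\begin{itemize}
\item[(a)] $\mu$ is uniform on $B$;
\item[(b)] $\mu$ has density $1/|B|$ on $\Sigma$, and its remaining mass is uniform on $3e_1+B$.
\end{itemize}
With $\varphi(r)=\max(-1,\min(1,r))$, define the convex function
\[
 u_-(x)=\int_0^s\varphi(r/\delta)\,dr+\tfrac12|z|^2+\tfrac12\delta t^2+(|x|-1)_+^2.
\]
Put $T_-=\nabla u_-$ and $\nu_-=\mu\circ T_-^{-1}$. On $\Sigma$, the map $T_-(x)=(s/\delta,z,\delta t)$ preserves volume. Off $\Sigma$, its first coordinate has absolute value at least one, $\mu$-almost everywhere. Hence $\nu_-$ has density $1/|B|$ on
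\[
 \{(y_1,z,y_d):|y_1|<1,\ |z|\le\tfrac12,\ |y_d|\le\tfrac\delta2\}.
\]
In case (b), $\nu_-$ has density at most $C$ everywhere, since $\nabla^2u_-\ge I$ on $3e_1+B$.

Fix nonzero smooth functions $f(y_1)$, $\zeta(z)$ and $g(q)$, each supported where its argument has norm at most $1/2$. For $d=2$ take $\zeta=1$. Require that $f$ be odd and nonnegative on $[0,\infty)$, that $\zeta\ge0$, that $g$ be orthogonal to polynomials of degree at most $d$, and that $|f\zeta g|\le1/|B|$. Then
\[
 \nu_+:=\nu_-+f(y_1)\zeta(z)g(y_d/\delta)\,dy
\]
is a probability measure, and $\nu_+-\nu_-$ is $\delta$ times a $\delta$-layer. Let $T_+=\nabla u$ be the optimal map from $\mu$ to $\nu_+$.

\begin{Lemma}\label{lem:slab}
In both cases, $E:=\|T_+-T_-\|$ satisfies $E^2\ge c\delta$.
\end{Lemma}

\begin{proof}
Fix a nondecreasing Lipschitz function $\Theta:\R\to[0,1]$ with $\int\Theta g>0$. One exists because the primitive of $g$ is nonzero and has integral zero, so it is negative on some interval. The function $f(y_1)\Theta(y_d/\delta)$ has integral zero against $\nu_-$, by oddness. Its integral against $\nu_+$ is therefore
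\[
 \int f(\partial_su)\,\Theta(\partial_tu/\delta)\,d\mu=c_0\delta,
\]
with $c_0>0$ independent of $\delta$. Off $\Sigma$, the integrand vanishes unless $|T_+-T_-|\ge1/2$, so this region contributes at most $CE^2$. On $\Sigma$, replacing $f(\partial_su)$ by $f(s/\delta)$ costs at most $C\sqrt\delta E$. With $\bar x=(-s,z,t)$ and $\Sigma^+=\Sigma\cap\{s>0\}$, we obtain
\begin{equation}\label{eq:test}
 c_0\delta\le C(E^2+\sqrt\delta E)+\frac1{|B|}\int_{\Sigma^+}f(s/\delta)\big[\Theta(\partial_tu(x)/\delta)-\Theta(\partial_tu(\bar x)/\delta)\big]\,dx.
\end{equation}

Put $m(x)=u(x)-u(\bar x)$. Since $u_-$ is even in $s$, $m(x)$ is the integral of $\partial_su-\partial_su_-$ along the segment from $\bar x$ to $x$. Thus
\[
 \int_{\Sigma^+}|m|\,dx\le\delta\int_\Sigma|T_+-T_-|\,dx\le C\delta^{3/2}E.
\]
For $r>0$ and almost every $x$, convexity gives
\[
 \partial_tu(x)\le\frac{u(x+re_d)-u(x)}r\le\partial_tu(\bar x+re_d)+\frac{|m(x)|+|m(x+re_d)|}r.
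\]
For fixed $(s,z)$, the $t$-section of $\Sigma^+$ is an interval. Use the last inequality except on the top part of length $r$, where we use $\Theta\le1$. The integral over the section of the bracket in \eqref{eq:test} is then at most $r+C(r\delta)^{-1}\int|m|\,dt$. Hence
\[
 c_0\delta\le C\big(E^2+\sqrt\delta E+r\delta+\sqrt\delta E/r\big).
\]
Taking for $r$ a small constant gives $\delta\le C(E^2+\sqrt\delta E)$, and so $E^2\ge c\delta$.
\end{proof}

\subsection{From narrow lanes to two sheets}\label{sec:lanes}

This example gives the case $k=1$. Both targets lie within distance $C\delta$ of the hyperplanes $y_d=\pm1$. We tilt the interface between the two corresponding parts of the source by an angle of order $\sqrt\delta$, so that mass of order $\sqrt\delta$ changes sheets. Tilted interfaces and sources made of thin pieces appear in earlier examples \cite{Gi}, \cite{Le}, \cite{WW}. The additional task here is to hide the transfer from the kernel. One family of lanes in the source moves the transferred mass back along the sheets, and a second family cancels the moments across them.

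\begin{Lemma}\label{lem:lanes}
For small $\delta$, there are probability measures $\mu,\nu_\pm$ in a ball of radius $C(d)$ such that $\mu$ has density at most $C(d)$, the difference $\nu_+-\nu_-$ is a sum of at most $C(d)$ $\delta$-layers, and $\|T_+-T_-\|^2\ge c\sqrt\delta$.
\end{Lemma}

\begin{proof}
We work in the $(s,t)$-plane. For $d>2$, multiply all measures by a fixed smooth, compactly supported probability density in $z$, and add $|z|^2/2$ to the potentials. Put $\ell=\sqrt\delta$ and assume $\ell\le1/8$.

Step (i). We define the potentials. Fix a large integer $n$ and a smooth $n$-periodic function $\omega$ with $\omega(S)=S$ for $|S|\le1$ and $|\omega''|\le1/4$. Fix a smooth $n$-periodic $\eta\ge0$, supported in $(-1,1)+n\mathbb Z$, with $\sum_{r=0}^{n-1}\eta(S-r)=1$.

For $0\le r<n$ and $i\in\{*,0,1,\dots,d\}$, choose distinct positive multiples $t_{ri}$ of $4$, with $t_{r0}<\dots<t_{rd}$. Put
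\[
 (a_*,b_*)=(-2,0),\qquad(a_i,b_i)=(-1,(-1)^i)\quad(0\le i\le d).
\]
Take a smooth $\chi:\R\to[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. For $t\ge0$ set
\[
 W(S,t)=\sum_{r,i}\chi(t-t_{ri})\big[a_i\,\omega(S-r)+b_i(t-t_{ri})\big].
\]
It vanishes for $0\le t\le2$, so $W(-S,-t)=W(S,t)$ defines a smooth extension. The cutoffs have disjoint supports, so $|W_{SS}|\le1/2$. The other second derivatives are bounded. We can therefore fix $\Lambda>0$ such that both functions $S^2/2+\Lambda t^2/2\pm W$ are convex. Then
\[
 u_\pm(s,t)=|t\pm\ell s|+\tfrac12s^2+\delta\big(\tfrac12\Lambda t^2\pm W(s/\ell,t)\big)
\]
are convex and even. Their gradients $T_\pm$ are odd. They are optimal from any compactly supported source with a density to its respective images.

For $F\ge0$ supported in $[-1,1]$, let $\mu_{ri}[F]$ be the product of $F(s)\eta(s/\ell-r)\,ds$ and the uniform probability on $|t-t_{ri}|<1$. Almost everywhere for this measure,
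\begin{equation}\label{eq:lanes}
 T_\pm(s,t)=
 \begin{cases}
 \big(s\mp\ell,\ 1+\delta\Lambda t\big),&i=*,\\
 \big(s,\ 1+\delta(\Lambda t\pm(-1)^i)\big),&0\le i\le d.
 \end{cases}
\end{equation}
Whenever we put a measure into the source, we also put in its reflection under $x\mapsto-x$. The difference of the images under $T_+$ and $T_-$ is then invariant under $y\mapsto-y$. It suffices to compute its part in $\{y_d>0\}$, which we call the upper difference. We use the coordinates $y_1$ and $q=(y_d-1)/\delta$.

Step (ii). We transfer mass between the sheets and balance it. Fix a smooth even function $\rho$, nonincreasing on $[0,\infty)$, with $\rho=1$ on $[0,1/2]$ and $\rho=0$ on $[3/4,\infty)$. Let
\[
 g(s)=\big(\rho(s)-\rho(s+2\ell)\big)\mathbf 1_{s>0}.
\]
This function is smooth and supported in $[1/4,3/4]$, with $0\le g\le C\ell$ and $\int g=2\ell$. Let $\mu_c$ be the product of $g(s)\,ds$ and the uniform probability on $|t|<\ell/4$. It has density at most $C$ and mass $2\ell$. Since $|t|<\ell s$ there,
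\begin{equation}\label{eq:cross}
 T_\pm(s,t)=(s+\ell,\ \pm1+\delta\Lambda t)\qquad\mu_c\text{-a.e.}
\end{equation}

Put $\mu_c+\sum_r\mu_{r*}[\rho]$ into the source, and write $\rho_r(s)=\rho(s)\eta(s/\ell-r)$. By \eqref{eq:lanes} and \eqref{eq:cross}, the upper difference is
\[
 \big[g(y_1-\ell)-g(-y_1-\ell)\big]dy_1\otimes\pi_c+\sum_r\big[\rho_r(y_1+\ell)-\rho_r(y_1-\ell)\big]dy_1\otimes\pi_r,
\]
where $\pi_c,\pi_r$ are probability measures on an interval independent of $\delta$. Its $y_1$-marginal has density
\[
 g(y_1-\ell)-g(-y_1-\ell)+\rho(y_1+\ell)-\rho(y_1-\ell)=0.
\]
Indeed, this expression is odd, vanishes for $|y_1|\le\ell$, and vanishes for $y_1>\ell$ by the definition of $g$. We may therefore subtract the unit mass at $q=0$ from $\pi_c$ and from every $\pi_r$. The upper difference takes the form
\[
 \sum_{m=1}^{2n+2}F_m(y_1)\,dy_1\otimes\tau_m(dq).
\]
Here $F_m\ge0$ is supported in $[-1,1]$ and satisfies $|F_m^{(j)}|\le C\ell^{-j}$ for $j\le d$. The signs are absorbed into $\tau_m$, which has mass zero, total variation at most $2$, and support in a fixed interval.

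Step (iii). We cancel the higher moments. For $0\le i\le d$, adding $\mu_{ri}[F]$ to the source adds $F(y_1)\eta(y_1/\ell-r)\,dy_1\otimes\beta_{ri}$ to the upper difference, where by \eqref{eq:lanes}
\[
 \int P\,d\beta_{ri}=(-1)^i(\mathcal DP)(t_{ri}),\qquad
 (\mathcal DP)(t):=\frac12\int_{t-1}^{t+1}\big[P(\Lambda v+1)-P(\Lambda v-1)\big]\,dv.
\]
The operator $\mathcal D$ maps the polynomials of degree at most $d$ onto those of degree at most $d-1$, and its kernel consists of the constants. As $\tau_m$ has mass zero, $\int P\,d\tau_m$ is a linear functional of $\mathcal DP$. Lagrange interpolation gives real coefficients $c_{mri}$, bounded independently of $\delta$, such that
\[
 \tau_{mr}:=\tau_m+\sum_{i=0}^dc_{mri}\beta_{ri}
\]
annihilates polynomials of degree at most $d$.

These coefficients can be made nonnegative. The divided difference at $t_{r0}<\dots<t_{rd}$ annihilates polynomials of degree at most $d-1$, and its coefficients are nonzero and alternate in sign. Hence some combination of $\beta_{r0},\dots,\beta_{rd}$ with strictly positive coefficients annihilates polynomials of degree at most $d$. Adding a fixed large multiple of it gives $0\le c_{mri}\le C$.

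Now add $\sum_{m,r,i}c_{mri}\mu_{ri}[F_m]$ to the source. Since the translates of $\eta$ sum to one, the upper difference becomes
\[
 \sum_{m,r}F_m(y_1)\eta(y_1/\ell-r)\,dy_1\otimes\tau_{mr}(dq).
\]
In the original coordinates each term is a $\delta$-layer, and so is its reflection. The source has density at most $C$ and total mass between $c$ and $C$. Normalize it to a probability $\mu$ and put $\nu_\pm=\mu\circ T_\pm^{-1}$. By \eqref{eq:cross}, $|T_+-T_-|=2$ on a set of $\mu$-measure at least $c\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Use Lemma \ref{lem:lanes} for $k=1$. Use Section \ref{sec:slab} with source (b) for $k=2$, and with source (a) for the last assertion. In each case $\|T_+-T_-\|^2\ge c\delta^{k/2}$, and $\nu_+-\nu_-$ is $\delta^{k-1}$ times a sum of boundedly many $\delta$-layers.

Fix a small $r=r(d)$ and apply Lemma \ref{lem:avg} to $K(r\,\cdot,r\,\cdot)$. There are $R\in O(d)$ and $b\in B$ such that the images of $\nu_\pm$ under $y\mapsto r(b+Ry)$ lie in $B$ and have squared MMD at most
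\[
 C\delta^{2(k-1)}\delta^{\kappa-1}=C\delta^{\kappa-3+2k}.
\]
Move the source by $x\mapsto r'Rx$, where $r'=1$ for source (a) and $r'=r$ otherwise. The maps $x\mapsto r(b+RT_\pm(R^{-1}x/r'))$ are gradients of convex functions, so they are the new optimal maps. Their distance is $r\|T_+-T_-\|$. The density bounds change by factors depending only on $d$, and source (a) is unchanged.
\end{proof}

\subsection{Comparison with other penalties}

The dependence of the exponents on $d$ is specific to the kernel penalty. The function $h$ in \eqref{eq:basic} is bounded and Lipschitz, so $|\int h\,d\sigma|$ is at most $C$ times either the total variation or the $W_1$ distance between $\mu\circ T^{-1}$ and $\nu$. Suppose that one of these distances replaces $\gamma_K$ in $M_\lambda$. Then \eqref{eq:basic} gives a value error at most $C/\lambda$ and, for $\eps\le1\le\lambda$, a map error at most $C(\lambda^{-1}+\eps)^{1/4}$ on $\Ac_1$, in every dimension. On pairs of Dirac masses, these two distances satisfy the same normalizations as $\Kc_0$ and $\Kc_1$, up to a constant. By Theorem \ref{thm:lower}, no kernel in the corresponding class matches them once $\kappa>3$.

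\section{CONCLUSION}

For $d\ge2$ and $d+2\alpha>3$, we have determined up to constants the best worst-case rates of the MMD penalty method over $\Kc_\alpha$, for the value and for the map, on both $\Ac_1$ and $\Ac_2$. A mixture of $O(\log\lambda)$ Gaussian kernels attains them. Like the theorem of \cite{SN}, these results concern the exact functional minimized over all maps, and they do not include sampling or network errors.

Three questions remain. For $d+2\alpha=3$, our bounds differ by logarithmic factors. The case $d=2$, $\alpha<1/2$ is not covered by the theorems. Finally, the sharp examples use sources with disconnected support, and we have not proved a matching upper bound for the uniform source with arbitrary targets.

\end{document}
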